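# A Square-Root Law for Exploration under Exact $V^*$ Aggregation

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. Reinforcement Learning with Aggregated States
3. Lower Bounds for $V^*$ Aggregation
4. Exploring with an Exact Aggregation
5. Conclusion

## 1 Introduction

An agent that learns by trial and error must sometimes act badly. Its *sample complexity* counts the time steps at which its policy is more than $\epsilon$ from optimal. We call these steps *mistakes*. In a Markov decision process (MDP) with $X$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$, the optimal count is $\tilde\Theta(XAH^3/\epsilon^2)$ for small $\epsilon$ [10, 19]. State aggregation aims to replace $X$ by a much smaller number $S$ of aggregated states.

Hutter [6] showed that two kinds of exact aggregation suffice for planning, even if the aggregated process is not Markov. A $Q^*$ aggregation preserves every optimal action value. A $V^*$ aggregation preserves only the optimal value and an optimal action.

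Johnston [9] found experimentally that both kinds accelerate Q-learning, and presented counterexamples to planning with approximate $V^*$ aggregations. He also gave a sample complexity bound of $\tilde O(NH^3/\epsilon^2)$ for MERL-A, an agent supplied with $N$ models of which one is an exact $Q^*$ aggregation. That bound does not involve $X$.

We show that no such bound holds for $V^*$ aggregation, and determine the dependence on $X$ that replaces it.

- **Exact aggregation costs $\sqrt X$.** Let $S\ge3$, $A\ge2$, $X\ge SA$ and $\gamma\ge1/2$, with $\epsilon/H$ below a fixed constant. Every agent makes $\Omega(\sqrt{SAX}\,H^3/\epsilon^2)$ mistakes with constant probability on some MDP, even if it is given an exact $V^*$ aggregation and $V^*$ itself. With $N$ candidate models and $N$ actions, the bound is $\Omega(\sqrt{NX}\,H^3/\epsilon^2)$ (Theorem 1).
- **Approximate aggregation can cost $X^{1-o(1)}$.** This holds for any positive aggregation error of size $X^{-o(1)}$, with two actions, $\epsilon=1/4$, and $S,H=O(\log X)$ (Theorem 2).
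- **The square root is attainable.** Given an exact aggregation and $V^*$, an agent matches the first bound up to logarithms. Given only the aggregation, or only the candidates, it matches up to logarithms and a power of $H$ (Theorem 3).

Section 2 gives definitions and earlier work. Section 3 constructs the hard environments, and Section 4 describes and analyses the agent.

## 2 Reinforcement Learning with Aggregated States

### 2.1 Notation

The environment is an MDP with at most $X$ raw states and rewards in $[0,1]$. At time $t$ the agent sees the raw state $x_t$, takes action $a_t$, and receives $r_t$ and $x_{t+1}$. The history $h_t$ ends with $x_t$ and includes the agent's earlier coin flips. We write $\mathbb E_t$ for expectation given $h_t$ and $a_t$.

The *gap* of an action is $g(x,a)=V^*(x)-Q^*(x,a)$, and $g_t=g(x_t,a_t)$. The Bellman equation gives, for any agent $\Pi$,

$$V^*(x_t)-V^\Pi(h_t)=\mathbb E\Big[\sum_{u\ge t}\gamma^{u-t}g_u\,\Big|\,h_t\Big]. \tag{1}$$

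As in [9, 11], time $t$ is a mistake if this loss exceeds $\epsilon$. The total number of mistakes is $M$.

### 2.2 State Aggregation

A map $\phi$ from raw states to $S$ aggregated states is a *$V^*$ aggregation with error $\eta$* if

1. some optimal policy has the form $\pi\circ\phi$, and
2. $|V^*(x)-V^*(x')|\le\eta$ whenever $\phi(x)=\phi(x')$.

It is *exact* if $\eta=0$. This case is also called $a^*$-irrelevance [13].

A *candidate* is a pair $(v_i,\pi_i)$, consisting of a function from raw states to $[0,H]$ and a deterministic policy. It is *correct* if $v_i=V^*$ and $\pi_i$ is optimal. Candidates represent the values and policies that aggregated models supply to an agent.

### 2.3 Existing work

For exact $Q^*$ aggregation, Li [12, Section 8.2.3] obtained sample complexity independent of $X$, and Majeed and Hutter [14] proved convergence of Q-learning. Dong, Van Roy and Zhou [4] proved regret bounds that also cover approximate $Q^*$ aggregation. Jiang et al. [7] use pairs of values and policies to find a good policy in episodic problems. These last two guarantees do not count mistakes over an infinite run. Dann, Lattimore and Brunskill [3] show that an algorithm with low regret can make infinitely many.

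The closest negative results concern particular methods. The counterexamples of Leike and Johnston [9] defeat the policy obtained by solving the aggregated MDP, which Majeed and Hutter [15] repair by refining the aggregation. Abel [1, Theorem 4.6] shows that R-Max can fail under approximate aggregation. Our lower bounds apply to every agent. The general lower bounds in [10, 11] are of order $SAH^3/\epsilon^2$ and $NH^3/\epsilon^2$, and do not grow with $X$ when $S$, $A$ and $N$ are fixed.

Several tools below are borrowed. The rewarding and unrewarding states in Section 3.1 follow [10], and averaging over the optimal action follows [2]. The square root is related to the one in uniformity testing [16]. Section 3.2 combines moment matching, as in [17], with a hidden rewarding leaf, as in [5]. Section 4 uses the step sizes of Jin et al. [8] and elimination tests in the style of MERL [11].

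## 3 Lower Bounds for $V^*$ Aggregation

### 3.1 Exact aggregation

A $V^*$ aggregation allows a wrong action to be harmless in most raw states. We make it harmful in a random fraction $p$ of them. The fraction is small enough that pooling data identifies the right action no sooner than studying the raw states individually.

Let $S\ge3$, $A\ge2$, $X\ge SA$, $1/2\le\gamma<1$ and $0<\epsilon\le H/25000$. Set

$$k=S-2,\quad m=\Big\lfloor\frac{X-2}{k}\Big\rfloor,\quad n=km,\quad p=\frac12\sqrt{\frac Am},\quad \Delta=\frac{384\epsilon}{H},\quad T=\Big\lfloor\frac{n}{4000\Delta^2}\Big\rfloor .$$

Then $m\ge A$, $p\le1/2$, $\Delta\le1/64$ and $T\ge n$. Since $k\ge S/3$ and $n\ge X/3$,

$$pn=\tfrac12\sqrt{kAn}\ge\tfrac16\sqrt{SAX}\ge1. \tag{2}$$

There are $k$ groups of $m$ *decision states*, and two further states $\oplus$ and $\ominus$. The map $\phi$ merges each group. The reward is 1 at $\oplus$ and 0 elsewhere.

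Independently, each group $s$ receives a uniformly random action $\theta_s\in\{1,\dots,A\}$, and each decision state is made *critical* with probability $p$. An action other than $\theta_s$ is *wrong* in group $s$.

The process starts at a uniformly random decision state. At every step it stays where it is with probability $\gamma$. Otherwise it leaves as follows.

- From $\oplus$ or $\ominus$, it moves to a uniformly random decision state.
- From a critical state under a wrong action, it moves to $\oplus$ with probability $1/2-\Delta$, and otherwise to $\ominus$.
- From a decision state in any other case, it moves to $\oplus$ or $\ominus$ with equal probability.

Under the policy $\theta$, all decision states have the same value, and the values of $\oplus$ and $\ominus$ differ by $1/(1-\gamma^2)$. Relative to these values, a wrong action at a critical state loses

$$\frac{\gamma(1-\gamma)\Delta}{1-\gamma^2}\ge\frac\Delta3, \tag{3}$$

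and every other action loses nothing. Thus $\theta$ is optimal and $\phi$ is an exact $V^*$ aggregation. Moreover, $V^*$ does not depend on the random choices.

A *round* is one stay at a decision state. Its *exit action* is the last action of that stay, and its *outcome* is the next state. Round lengths are independent geometric variables with mean $H$, independent also of the decision states visited and the critical set.

Fix any agent. We need two lemmas, in which probabilities include the random choice of MDP.

**Lemma 1.** In each of the first $T$ rounds, the probability that the state is critical and the exit action is wrong is at least $5p/16$.

**Lemma 2.** Let $M'$ count the mistakes made at critical states in the first $T$ rounds. Then $\mathbb E M'\ge pTH/128$.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $S\ge3$, $A\ge2$, $X\ge SA$, $1/2\le\gamma<1$ and $0<\epsilon\le H/25000$. For every agent, even one given $\phi$ and $V^*$, one of the MDPs above satisfies

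$$\mathbb P\Big(M\ge c\,\frac{\sqrt{SAX}}{\epsilon^2(1-\gamma)^3}\Big)\ge c .$$

For $N\ge2$, $A=N$ and $X\ge3N$, the same holds with $\sqrt{NX}$ in place of $\sqrt{SAX}$ for an agent given a suitable list of $N$ candidates, one of them correct.

**Proof of Theorem 1.** Let $C$ be the number of critical rounds among the first $T$, and let $Z$ be their total length. Two distinct rounds are both critical with probability at most $p^2+p/n\le2p^2$. As $pT\ge1$, this gives $\mathbb EC^2\le3(pT)^2$. A round length has second moment at most $2H^2$, so

$$\mathbb E (M')^2\le\mathbb EZ^2\le6(pTH)^2 .$$

By Lemma 2 and the Paley–Zygmund inequality, $M'\ge pTH/256$ with probability at least $1/(24\cdot128^2)$. This therefore holds for some fixed MDP. Now use (2) and $T\ge n/(8000\Delta^2)$.

For the last claim take $S=3$, and pair $V^*$ with each of the $N$ constant policies. ∎

**Proof of Lemma 1.** For comparison we also allow $\theta_s=0$, meaning that every action is wrong in group $s$. Fix $\theta$ and average over the critical set.

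Give a round the factor $\ell=1-2\Delta$ if its outcome is $\oplus$, and $\ell=1+2\Delta$ otherwise. For $0\le j\le A$, let $W_j(x)$ be the product of the factors of earlier rounds at $x$ whose exit action was not $j$.

Only outcomes carry information about the critical set, and their likelihood factorises over states. The posterior probability that $x$ in group $s$ is critical is therefore

$$f(W_{\theta_s}(x)),\qquad f(w)=\frac{pw}{1-p+pw}.$$

Here $f(0)=0$, $f(1)=p$, and $0\le f'\le2p$ on $[0,\infty)$.

*Moments.* Define $\Psi(x)=W_0(x)^2+\sum_{j=1}^A(W_0(x)-W_j(x))^2$, which is initially 1. Consider a round at $x$, and condition on everything up to and including its exit action $a$. Then

$$0\le\mathbb E[\ell-1]\le4\Delta^2,\qquad(\ell-1)^2=4\Delta^2,\qquad \mathbb E\ell^2\le1+12\Delta^2 .$$

Every term of $\Psi(x)$ is multiplied by $\ell^2$, except the term $j=a$. For that term,

$$\begin{aligned}\mathbb E(W_0\ell-W_a)^2&\le(W_0-W_a)^2+8\Delta^2|W_0-W_a|W_0+4\Delta^2W_0^2\\&\le(1+4\Delta^2)(W_0-W_a)^2+8\Delta^2W_0^2 .\end{aligned}$$

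So a visit multiplies $\Psi(x)$ by at most $1+20\Delta^2$ in expectation. Each round visits $x$ with probability $1/n$, independently of the past. Throughout the first $T$ rounds we therefore have

$$\mathbb E\Psi(x)\le e^{20\Delta^2T/n}\le2,\qquad \mathbb E(W_j(x)-1)^2\le e^{12\Delta^2T/n}-1\le\frac1{256}. \tag{4}$$

The second bound uses $\mathbb EW_j(x)\ge1$.

*The right action remains hidden.* Fix a group $s$ and the parameters of the other groups. Let $P_j$ be the law of the history through round $T$ when $\theta_s=j$.

The conditional laws under $P_0$ and $P_j$ differ only at outcomes in group $s$. At state $x$ with exit action $a$, the two probabilities of $\oplus$ differ by $\Delta f(W_0)$ if $j=a$, and by $\Delta|f(W_0)-f(W_j)|$ otherwise. The squares of these differences sum over $j$ to at most $4p^2\Delta^2\Psi(x)$.

For Bernoulli parameters in $[1/2-\Delta,1/2]$, relative entropy is at most five times the squared difference. The chain rule and (4) give

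$$\sum_{j=1}^A\mathrm{KL}(P_0\|P_j)\le 20p^2\Delta^2\cdot\frac{2T}{k}\le\frac A{400}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_j$ is less than $1/16$.

Fix a round. Let $\psi_j$ be the probability that its exit action is $j$, given the earlier history and that the round is in group $s$. This is the same function of the history under all these laws, and $\sum_j\psi_j=1$. Hence

$$\frac1A\sum_{j=1}^A\mathbb E_{P_j}\psi_j\le\frac1A+\frac1{16}\le\frac9{16}.$$

The group is drawn independently of the past. Averaging over groups and parameters, the exit action is wrong with probability at least $7/16$.

*Critical states remain hidden.* At the state of this round, (4) gives $\mathbb E|f(W_{\theta_s})-p|\le p/8$. The probability that the state is critical and the exit action wrong is thus at least $7p/16-p/8=5p/16$. ∎

**Proof of Lemma 2.** Fix the MDP. For a step $t$ of a critical round whose last step is $t'$, put

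$$z_t=\mathbb E\big[\gamma^{t'-t}\mathbf 1\{a_{t'}\text{ wrong}\}\mid h_t\big]=\frac1H\,\mathbb E\Big[\sum_{u=t}^{t'}\gamma^{u-t}\mathbf 1\{a_u\text{ wrong}\}\,\Big|\,h_t\Big].$$

The equality holds because each step ends the round with probability $1/H$, whatever the action. By (1) and (3), the loss at $t$ is at least $\Delta Hz_t/3=128\epsilon z_t$. So $t$ is a mistake whenever $z_t>1/128$.

Now average over MDPs. A round's length $\tau$ has distribution function $1-\gamma^j$, so $\mathbb P(1-\gamma^\tau\le1/16)\le1/16$. This event is independent of whether the round is critical. By Lemma 1, each round contributes to $\mathbb E\sum z_t$ the amount

$$H\,\mathbb E\big[(1-\gamma^\tau)\mathbf 1\{\text{critical, wrong exit action}\}\big]\ge\frac H{16}\Big(\frac{5p}{16}-\frac p{16}\Big)=\frac{pH}{64}.$$

Finally, $z_t\le1$ gives $\sum z_t\le M'+Z/128$, where $\mathbb EZ=pTH$. ∎

The ties at noncritical states are inessential. Lower the probability of $\oplus$ under wrong actions there by a small $\xi>0$. This preserves $V^*$ and makes the optimal action unique at every decision state. Values and probabilities of finite histories are continuous in $\xi$, and mistakes are defined by a strict inequality. Theorem 1 therefore persists, with $c$ halved, for sufficiently small $\xi$.

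### 3.2 Approximate aggregation

The counterexamples in [9] use a small aggregation error to outweigh a rare large loss in one average. Here the error conceals the loss from the first $k$ moments. An agent then cannot detect it without visiting some raw state more than $k$ times or finding a hidden reward.

Fix integers $d,k\ge1$, an error $0<\eta\le1$, and a discount with $\gamma^d\ge1/2$. Put $m=2^d$.

**Lemma 3.** There are distributions $\nu_0$ on $[0,\eta/3]$ and $\nu_1$ on $[0,1]$ with the same first $k$ moments, such that $p:=\nu_1(\{1\})\ge(\eta/17)^k$.

**Proof.** Lagrange interpolation at the points $y_j=j\eta/(3k)$, $0\le j\le k$, gives coefficients $c_j$ with $F(1)=\sum_jc_jF(y_j)$ for every polynomial $F$ of degree at most $k$. They satisfy $\sum_jc_j=1$ and

$$\sum_j|c_j|\le\sum_j\frac{(3k/\eta)^k}{j!\,(k-j)!}=\frac{(6k/\eta)^k}{k!}\le(17/\eta)^k .$$

Let $c_j^+$ and $c_j^-$ be the positive and negative parts, and put $p=1/\sum_jc_j^+$. Give $\nu_0$ mass $pc_j^+$ at $y_j$. Give $\nu_1$ mass $pc_j^-$ at $y_j$ and mass $p$ at 1. ∎

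The MDP has actions $\{0,1\}$ and layers $0,\dots,d$, and $\phi$ records the layer. Layer 0 contains $m$ decision states. Layer $j\ge1$ contains the binary strings of length $j$.

Action $a$ leads from a decision state to the string $a$, and from a string of length below $d$ to that string followed by $a$. Initially, and after layer $d$, the process enters a uniformly random decision state. One pass through the layers is a round.

Draw $\theta\in\{0,1\}^d$ uniformly. The string $\theta$ pays $\eta$, and all other strings pay 0. For each decision state draw $u_x\sim\nu_0$ and $w_x\sim\nu_1$ independently. There, action $\theta_1$ pays a Bernoulli reward with mean $1-u_x$. The other action, called wrong, pays one with mean $1-w_x$.

Action $\theta_{j+1}$ is optimal throughout layer $j$ for $1\le j<d$. At a decision state, the wrong action has gap

$$w_x-u_x+\gamma^d\eta>w_x .$$

Values within each layer differ by at most $\eta$. So $\phi$ is a $V^*$ aggregation with error $\eta$, with $X=3m-2$ and $S=d+1$.

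**Theorem 2.** With these parameters, suppose that $0<\epsilon<1/2$ and

$$\Lambda:=\frac1{64k}\Big(\frac\eta{17}\Big)^k m^{k/(k+1)}\ge20 .$$

For every agent given $\phi$, one of these MDPs satisfies $\mathbb P(M\ge\Lambda)\ge1/4$.

**Proof.** Consider the first $T=\lfloor m^{k/(k+1)}/8\rfloor$ rounds. Call a history *sparse* if it avoids the string $\theta$ and visits no decision state more than $k$ times.

Define a reference process by removing the reward $\eta$ and drawing both $u_x$ and $w_x$ from $\nu_0$. In this process the history is independent of $\theta$. For each $\theta$, a sparse history has the same probability in both processes, because its likelihood has degree at most $k$ in each $w_x$. In the reference process, sparsity fails with probability at most

$$\frac Tm+\frac{T^{k+1}}{m^k}\le\frac18+\frac1{64}.$$

At a first visit to a decision state, call the agent's more probable action *favoured*, breaking ties towards 0. A sparse history has at least $T/k$ first visits. In the reference process, the action favoured at most of the first visits is wrong with probability $1/2$.

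Hence, in the true process, with probability at least $23/64$ there are at least $J=\lceil T/(2k)\rceil$ first visits that favour the wrong action.

At each such visit, $w_x$ is independent of $\theta$, the past, and the parameters of previously visited states. The successive indicators of $w_x=1$ are thus independent Bernoulli variables with mean $p$; extend the sequence independently if it ends. Each success is a mistake, since the agent takes an action of gap at least 1 with probability at least $1/2$.

We have $pJ\ge2\Lambda\ge40$. By Chebyshev's inequality, the first $J$ indicators sum to less than $pJ/2$ with probability at most $1/10$. Since $23/64-1/10>1/4$, the claim holds on average, and so for some fixed MDP. ∎

Take $H=2d$, $\epsilon=1/4$ and $\eta=X^{-o(1)}$, and let $k$ grow sufficiently slowly. Then $\Lambda=X^{1-o(1)}$. A tabular agent that ignores $\phi$ makes $\tilde O(X)$ mistakes for these parameters [18]. Thus the aggregation saves no fixed power of $X$, although $\eta$ may be smaller than $\epsilon$ divided by any fixed power of $H$.

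## 4 Exploring with an Exact Aggregation

We consider three kinds of prior knowledge, each with a parameter $D$.

| Setting | Given to the agent | $D$ |
|---|---|---|
| (a) | An exact $V^*$ aggregation $\phi$, and $V^*$ | $SA$ |
| (b) | An exact $V^*$ aggregation $\phi$ | $SAH^3$ |
| (c) | $N$ candidates, one of them correct | $NH^2$ |

The agent takes advice from a subroutine that pools data across raw states. Occasionally, at random, it commits the current raw state to the advised action and starts testing that pair separately.

Randomisation makes the number of poor commitments proportional to the subroutine's regret. It also limits the number of calls to roughly a multiple of $X$. Square-root regret over that many calls gives the rate $\sqrt X$.

### 4.1 Notation

Let $0<\epsilon\le H$ and $0<\delta<1$. Set

$$\lambda=\frac{\epsilon}{80H^2},\qquad \mu=\frac{\lambda}{72C_0}\min\Big\{1,\sqrt{\frac DX}\Big\},\qquad L=C_1\log\frac{2DXH^2}{\epsilon\delta}.$$

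Here $C_0\ge1$ is the absolute constant in Lemma 4 below. The absolute constant $C_1$ is chosen afterwards and is sufficiently large. In particular, $\lambda H\le1/80$ and $L\ge2\log(1/\mu)$.

Define

$$Y_t^*=V^*(x_t)-r_t-\gamma V^*(x_{t+1}),\qquad \sigma_t=H+\mathbb E_t(Y_t^*)^2 .$$

Then $\mathbb E_tY_t^*=g_t$, and $\sigma_t$ depends only on $(x_t,a_t)$. A state-action pair, or a step that uses it, is *bad* if $g>8\lambda\sigma$.

A *learner* is a subroutine that, when called, chooses actions for one or more consecutive steps. It maintains functions $\overline V_t,\underline V_t$ with values in $[0,H]$. They are *valid* if $\underline V_t\le V^*\le\overline V_t$. Put

$$Y_t=\min_{u\le t}\overline V_u(x_t)-r_t-\gamma\max_{u\le t}\underline V_u(x_{t+1}),\qquad \bar g_t=\mathbb E_tY_t .$$

Both $Y_t$ and $Y_t^*$ lie in $[-H,H]$. At any time, let $\mathcal F$ be the set of first steps of calls so far, and $\mathcal T'$ the set of their later steps. Write $\mathcal T=\mathcal F\cup\mathcal T'$ and

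$$W=\sum_{t\in\mathcal F}(H+Y_t^2),\qquad R=\sum_{t\in\mathcal F}\bar g_t+\sum_{t\in\mathcal T'}g_t .$$

We use a standard concentration bound. Let $Z_i$ be adapted, with conditional means $\hat Z_i$ and $|Z_i|\le B$. For $0<\nu\le1/(2B)$, with probability at least $1-e^{-L}$, all partial sums satisfy

$$\sum(Z_i-\hat Z_i)\le\nu\sum Z_i^2+L/\nu. \tag{5}$$

This follows from Ville's inequality and $e^{z-z^2}\le1+z$ for $|z|\le1/2$. When $Z_i\ge0$, applying (5) to $\pm Z_i$ with $\nu=1/(2B)$ gives

$$\sum Z_i\le2\sum\hat Z_i+4BL,\qquad\sum\hat Z_i\le2\sum Z_i+4BL. \tag{6}$$

### 4.2 Algorithm

**Algorithm 1.** All raw states are initially free. Whenever no call is in progress:

1. If $x_t$ is free, call the learner. After its first step, with probability $\lambda^2(H+Y_t^2)$, commit $x_t$ to $a_t$ with score 0. Let the call finish, ignoring commitments while it runs.
2. If $x_t$ is committed, take its committed action and add $Y_t-\lambda(H+Y_t^2)$ to its score. Free $x_t$ if the score exceeds $3L/\lambda$.

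### 4.3 A sample complexity bound

The analysis has three parts.

**Lemma 4.** In each setting there is a learner such that, outside an event of probability $O(D\mu^{-2}e^{-L})$, its functions are always valid and at all times

$$R\le C_0(\mu W+DL^2/\mu).$$

The constant $C_0$ works for every $0<\mu\le1/(2H)$ and $L\ge2\log(1/\mu)$.

**Lemma 5.** With probability at least $1-\delta\epsilon/(8H)$, the gaps of all bad steps of Algorithm 1 sum to at most $G=O\big(L^3(\sqrt{DX}+D)/\lambda\big)$.

**Lemma 6.** If the conclusion of Lemma 5 holds for a number $G>0$, then $M\le\lceil8HG/\epsilon\rceil\lceil\log_2(2/\delta)\rceil$ with probability at least $1-\delta$.

**Theorem 3.** Let $0<\epsilon\le H$ and $0<\delta<1$. In each of settings (a), (b) and (c), with probability at least $1-\delta$, Algorithm 1 satisfies

$$M=O\Big(\frac{\sqrt{DX}+D}{\epsilon^2(1-\gamma)^3}\,L^4\Big).$$

**Proof of Theorem 3.** Insert Lemma 5 into Lemma 6 and substitute the value of $\lambda$. ∎

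In setting (a), this matches Theorem 1 up to logarithms throughout that theorem's range.

**Proof of Lemma 4.** We describe the three learners in turn. If a learner ever deletes all its options, it continues arbitrarily.

*Setting (a).* Take $\overline V=\underline V=V^*$, and let each call last one step. Play any undeleted action of $\phi(x_t)$. Add $Y_t-\mu Y_t^2$ to a total kept for $(\phi(x_t),a_t)$, and delete this pair if its total exceeds $L/\mu$.

By (5), no pair $(s,\pi(s))$ is deleted. Each total is at most $L/\mu+H$. Applying (5) to $-Y_t$ gives

$$R\le\sum_{\mathcal F}(Y_t+\mu Y_t^2)+L/\mu\le2\mu W+(SA+1)(L/\mu+H),$$

as required.

*A common argument for (b) and (c).* Put $\kappa=1-1/(2H)$. After each step, continue the call with probability $\gamma/\kappa$. Write

$$\overline e_t=\overline V_t-V^*,\qquad \underline e_t=V^*-\underline V_t,\qquad \mathcal B=\mu|\mathcal T|+DL^2/\mu.$$

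We will construct valid learners satisfying

$$\sum_{t\in\mathcal T}\big[\kappa\overline e_t(x_t)-\gamma\overline e_t(x_{t+1})+Y_t^*\big]\le O(\mathcal B), \tag{7}$$

$$\sum_{t\in\mathcal T'}\big[\kappa\underline e_t(x_t)-\gamma\underline e_t(x_{t+1})-Y_t^*\big]\le O(\mathcal B), \tag{8}$$

$$\sum_{t\in\mathcal T}\big[e_t(x_{t+1})-e_{t+1}(x_{t+1})\big]_+\le O(\mathcal B)\quad\text{for }e=\overline e,\underline e. \tag{9}$$

These inequalities imply the lemma. By (5) with $\nu=\mu/H^2$, exchanging terms of size at most $H$ for their conditional means changes a sum over $\mathcal T$ by $O(\mathcal B)$. The same holds over $\mathcal F$ and $\mathcal T'$.

Let $\chi_t$ indicate that the call continues after step $t$, so that $\kappa\chi_t$ has mean $\gamma$. For either choice of $e$,

$$\gamma\sum_{\mathcal T}e_t(x_{t+1})\le\kappa\sum_{\mathcal T}\chi_te_t(x_{t+1})+O(\mathcal B)\le\kappa\sum_{\mathcal T'}e_t(x_t)+O(\mathcal B).$$

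The second inequality uses (9) and shifts the time index, leaving one boundary term of size at most $H$. Combining this with (7) and (8), and replacing $Y_t^*$ by $g_t$, yields

$$\kappa\sum_{\mathcal F}\overline e_t(x_t)+\sum_{\mathcal T}g_t\le O(\mathcal B),\qquad \gamma\sum_{\mathcal F}\underline e_t(x_{t+1})\le\sum_{\mathcal T'}g_t+O(\mathcal B).$$

Since $\bar g_t\le g_t+\overline e_t(x_t)+\gamma\mathbb E_t\underline e_t(x_{t+1})$, we obtain $R=O(\mathcal B)$.

There are at most $W/H$ calls, and each step ends its call with probability at least $1/(2H)$. So (6) gives $|\mathcal T|\le4W+8HL$, and the claimed bound follows.

*Setting (b).* Keep entries $q(s,a)$, initially $H$, and $l(s)$, initially 0. Set

$$\overline V(x)=\min\{H,\max_aq(\phi(x),a)\},\qquad\underline V(x)=\max\{0,l(\phi(x))\},$$

and act greedily with respect to $q$. Let

$$\alpha_n=\frac{2H}{2H+n-1},\qquad b_n=\mu+\frac{\alpha_nH^2L}{\mu}.$$

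Update the visited entry of $q$ on $\mathcal T$, and the visited entry of $l$ on $\mathcal T'$. The $n$th update of an entry is

$$q\leftarrow(1-\alpha_n)q+\alpha_n\big(r_t+\gamma\overline V_t(x_{t+1})+b_n\big),$$

$$l\leftarrow(1-\alpha_n)l+\alpha_n\big(r_t+\gamma\underline V_t(x_{t+1})-b_n\big).$$

After $n$ updates, sample $i$ has weight $\alpha_i\prod_{j=i+1}^n(1-\alpha_j)$. These weights increase with $i$ and sum to 1, so their squares sum to at most $\alpha_n$. The weighted average of the bonuses is at least $b_n$.

By Azuma's inequality, the weighted sum of $Y_t^*-g_t$ exceeds $b_n$ in a given direction with probability at most

$$\exp\Big(-\frac{b_n^2}{2H^2\alpha_n}\Big)\le e^{-L}\exp\Big(-\frac{\mu^2n}{4H^3}\Big).$$

Sum this over $n$ and the $2S$ entries $q(s,\pi(s))$ and $l(s)$. Outside the resulting event, induction on time gives $q(\phi(x),\pi(\phi(x)))\ge V^*(x)\ge l(\phi(x))$. The induction uses $g_t=0$ for the first entry and $g_t\ge0$ for the second. This proves validity.

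For any entry of $q$, let $E_n$ be its value after $n$ updates minus the optimal value of its aggregated state. As $1/\alpha_n-1=1/\alpha_{n-1}-\kappa$, its update rearranges to

$$\kappa E_{n-1}-\gamma\overline e_t(x_{t+1})+Y_t^*=b_n+\frac{E_{n-1}}{\alpha_{n-1}}-\frac{E_n}{\alpha_n}.$$

Greediness gives $E_{n-1}\ge\overline e_t(x_t)\ge0$, and the update then gives $E_n/\alpha_n\ge-H$. Hence the right side sums to at most $\sum_{i\le n}b_i+2H$. Since $b_i\le2\mu$ for $i\ge2H^3L/\mu^2$,

$$\sum_{i\le n}b_i\le2\mu n+O(H^3L^2/\mu).$$

Summing over entries proves (7). The same calculation for the optimal value minus $l(s)$, with the sign of $Y_t^*$ reversed, proves (8). An update lowers either error by at most $\alpha_nH\le b_n$, which proves (9).

*Setting (c).* Let $\overline V$ and $\underline V$ be the pointwise maximum and minimum of the undeleted $v_i$. Take the action of a maximising candidate. Each candidate has two totals.

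- On $\mathcal T$, add $\overline V_t(x_t)-r_t-\gamma\overline V_t(x_{t+1})-\mu$ to the first total of that maximiser.
- On $\mathcal T'$, add $r_t+\gamma\underline V_t(x_{t+1})-\underline V_t(x_t)-\mu$ to the second total of a minimiser.

Delete a candidate if either total exceeds $H^2L/\mu$.

While the correct candidate remains, the functions are valid. Its increments, before subtracting $\mu$, then have nonpositive conditional mean and size at most $H$. By (5) with $\nu=\mu/H^2$, it is never deleted.

Every total is at most $H^2L/\mu+H$. Adding the first totals gives (7), and adding the second gives (8), since $\kappa\le1$. The functions change at most $N$ times, which gives (9). ∎

**Proof of Lemma 5.** Work on the event of Lemma 4. Then $Y_t\ge Y_t^*$, and $\bar g_t$ is nonincreasing over visits to a fixed pair. Also

$$\big|\mathbb E_t(H+Y_t^2)-\sigma_t\big|\le2H\bar g_t . \tag{10}$$

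Call a commitment *safe* if $\bar g_t\le\lambda\sigma_t/8$ at the step that creates it. In the next two paragraphs, sums run over the first $n$ scored steps of one commitment.

*Safe commitments are never freed.* By (10), $\mathbb E_t(H+Y_t^2)\ge\sigma/2$ throughout the commitment. Then (6) gives

$$\sum\bar g_t\le\frac{n\lambda\sigma}8\le\frac\lambda2\sum(H+Y_t^2)+2\lambda H^2L .$$

By (5) with $\nu=\lambda/2$, the score is at most $2\lambda H^2L+2L/\lambda\le3L/\lambda$.

*A bad commitment has total gap at most $10L/\lambda$.* Its score never exceeds $3L/\lambda+H$. The function $y-\lambda y^2$ increases on $[-H,H]$, so the same bound holds with $Y_t^*$ in place of $Y_t$. Hence

$$ng\overset{(i)}\le2\lambda\sum\big(H+(Y_t^*)^2\big)+\frac{4L}\lambda+H\overset{(ii)}\le4\lambda n\sigma+\frac{5L}\lambda\overset{(iii)}\le\frac{ng}2+\frac{5L}\lambda .$$

Here (i) uses (5) for $-Y_t^*$ with $\nu=\lambda$, (ii) uses (6), and (iii) uses $g>8\lambda\sigma$.

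*Counting commitments.* Let $K$ count the commitments so far, and $K'$ the unsafe ones. By (10), a first step creates an unsafe commitment with conditional probability at most $\lambda^2(8/\lambda+2H)\bar g_t\le9\lambda\bar g_t$. Two applications of (6) give

$$K'\le18\lambda R+4L,\qquad\lambda^2W\le2K+4L .$$

Each raw state holds at most one commitment, and only unsafe ones are freed. Thus $K\le X+K'$, and

$$\lambda^2W\le2X+36\lambda R+12L .$$

Substitute this into Lemma 4. Our choice of $\mu$ makes the coefficient of $R$ on the right at most $1/2$, so at all times

$$R=O\big(L^2(\sqrt{DX}+D)/\lambda\big).$$

Every bad commitment is unsafe. The total gap of bad steps is therefore at most $R+10LK'/\lambda$, which has the required order.

It remains to bound the failure probability. Impose the concentration bounds for individual commitments only on the first $\lfloor e^{L/2}\rfloor$ of them. Up to and including the creation of a further commitment, the argument gives

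$$K\le X+O\big(L^2(\sqrt{DX}+D)\big)<\lfloor e^{L/2}\rfloor.$$

So no further commitment is created. The total failure probability is $O(D\mu^{-2}e^{-L}+e^{-L/2})$, which is at most $\delta\epsilon/(8H)$ for large $C_1$. ∎

**Proof of Lemma 6.** Put $v=V^*(x_t)$ and $z=r_t+\gamma V^*(x_{t+1})$. We have $(v-z)^2=z^2-v^2+2v(v-z)$ and $z^2\le\gamma V^*(x_{t+1})^2+2H$. Therefore

$$\sigma_t\le3H+2Hg_t+\gamma\mathbb E_tV^*(x_{t+1})^2-V^*(x_t)^2 .$$

From any history, the expected discounted sum of $\sigma_t$ is at most $5H^2$, by telescoping and (1). Steps that are not bad thus contribute at most $40\lambda H^2=\epsilon/2$ to (1).

Let $\rho$ be the first step at which the accumulated gap of bad steps exceeds $G$. Let $d_t$ be the contribution to (1) from bad steps before $\rho$. After any history and action, the expected discounted sum of gaps is at most $H$. Consequently

$$V^*(x_t)-V^\Pi(h_t)\le\epsilon/2+d_t+H\,\mathbb P(\rho<\infty\mid h_t).$$

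By Ville's inequality, with probability at least $1-\delta/2$ the last term is at most $\epsilon/4$ for all $t$. On this event, every mistake has $d_t>\epsilon/4$.

The gaps of bad steps before $\rho$ sum to at most $G$, so $\mathbb E[\sum_{u\ge t}d_u\mid h_t]\le HG$ from every history. By Markov's inequality, the conditional probability of another $\lceil8HG/\epsilon\rceil$ times with $d_u>\epsilon/4$ is at most $1/2$. Applying this $\lceil\log_2(2/\delta)\rceil$ times proves the lemma. ∎

## 5 Conclusion

An exact $V^*$ aggregation is enough for planning, but it cannot remove the number of raw states from the sample complexity. When $V^*$ is known, the optimal rate in the range of Theorem 1 is $\tilde\Theta(\sqrt{SAX}\,H^3/\epsilon^2)$, for a small constant failure probability. Without $V^*$, the dependence on $S$, $A$, $X$ and $\epsilon$ is the same. Even two candidates admit no bound independent of $X$, so the $Q^*$ assumption in MERL-A cannot be weakened to a $V^*$ assumption by any change of algorithm.

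Two questions remain open. Our upper and lower bounds in settings (b) and (c) differ by powers of $H$. Also, Theorem 2 uses a horizon and a number of aggregated states that grow logarithmically with $X$, so it does not determine the rate for approximate aggregation when these are fixed.

## References

[1] D. Abel. *A Theory of Abstraction in Reinforcement Learning*. PhD thesis, Brown University, 2020. arXiv:2203.00397.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[3] C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.

[4] S. Dong, B. Van Roy and Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.

[5] S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.

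[6] M. Hutter. Extreme state aggregation beyond MDPs. arXiv:1407.3341, 2014.

[7] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford and R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

[8] C. Jin, Z. Allen-Zhu, S. Bubeck and M. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

[9] D. Johnston. *Non-Markovian State Aggregation for Reinforcement Learning*. Project report, 2015.

[10] T. Lattimore and M. Hutter. PAC bounds for discounted MDPs. *ALT*, 2012.

[11] T. Lattimore, M. Hutter and P. Sunehag. The sample-complexity of general reinforcement learning. *ICML*, 2013.

[12] L. Li. *A Unifying Framework for Computational Reinforcement Learning Theory*. PhD thesis, Rutgers University, 2009.

[13] L. Li, T. Walsh and M. Littman. Towards a unified theory of state abstraction for MDPs. *ISAIM*, 2006.

[14] S. Majeed and M. Hutter. On Q-learning convergence for non-Markov decision processes. *IJCAI*, 2018.

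[15] S. Majeed and M. Hutter. Reducing planning complexity of general reinforcement learning with non-Markovian abstractions. arXiv:2112.13386.

[16] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.

[17] S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

[18] I. Szita and C. Szepesvári. Model-based reinforcement learning with nearly tight exploration complexity bounds. *ICML*, 2010.

[19] Z. Zhang, Y. Zhou and X. Ji. Model-free reinforcement learning: From clipped pseudo-regret to sample complexity. *ICML*, 2021.
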